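# The Limits of Least Commitment: A Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial-order planners save work by leaving steps unordered unless they interact. We determine how much of the remaining work is necessary, in the worst case, for propositional STRIPS planning. Join two of the $m$ operators when one adds a condition that the other deletes, and let $a(G)$ count the acyclic orientations of the resulting *conflict graph* $G$. Planning takes time at most $2^m a(G)$, ignoring polynomial factors. We show that this count is the true cost for **every** family of conflict graphs that is efficiently constructible and grows without large jumps. Under the Exponential Time Hypothesis (ETH), the bound is optimal up to a constant in the exponent. Under its strong form (SETH), if $a(G)$ is superexponential in $m$, no planner of any design runs in time $a(G)^{1-\varepsilon}$.

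We also study the task of ordering $k$ given steps. It can always be done in time $(k!)^{0.8}2^{O(k)}$. ETH excludes time $2^{o(k\log k)}$ on problems of subexponential size, and time $2^{o(k\log\log k)}$ on problems of polynomial size. With conditional effects, SETH excludes time $(k!)^{1-\varepsilon}$.

## 1. Introduction

Since Sacerdoti (1975), the case for partial-order planning has rested on the idea that most orderings of a set of steps need not be told apart. Minton, Bresina, and Drummond (1994) made this idea precise. They compared a total-order planner, TO, with a partial-order planner, UA, which orders two steps only when they interact. Each plan of UA stands for all of its linearizations in the search tree of TO, and the saving can be exponential. They also found that a planner less committed than UA may do worse than either.

That analysis compares particular algorithms, and it leaves a larger question open. UA still branches on every way of ordering the interacting steps. Is this work inherent, or could a cleverer planner avoid it? Does the answer depend on the pattern of interactions, or on the operator language?

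We address these questions for arbitrary algorithms, under the standard hypotheses ETH and SETH. We begin by observing that only one kind of interaction has to be remembered, namely a *conflict* between an operator that adds a condition and one that deletes it. Our main result is that, in the worst case, the ways of resolving these conflicts must be paid for. If their number is superexponential in the number of operators, then under SETH it gives the cost of planning with exponent exactly one. This holds for every family of conflict graphs that meets a mild smoothness condition. The graphs may be sparse, unbalanced, disconnected, or free of short cycles.

We then turn to the least committed strategy of all, which chooses a set of steps first and orders them afterwards. Here one can always improve on enumerating total orders. Under ETH, however, a power of the factorial remains, at least when the number of propositions may be superpolynomial. Finally, we show that under SETH the improvement disappears once conditional effects are allowed. Table 1 collects the bounds.

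| Task | Achievable | Excluded |
|---|---|---|
| Planning, any smooth family | $2^m a(G)$ | $(2^m a(G))^{\delta}$ for some $\delta>0$ (ETH) |
| The same, if $\log a(G)/m\to\infty$ | $a(G)^{1+o(1)}$ | $a(G)^{1-\varepsilon}$ (SETH) |
| Ordering $k$ steps, size up to $2^{k^{\delta}}$ | $(k!)^{0.8}2^{O(k)}$ | $2^{o(k\log k)}$ (ETH) |
| Ordering $k$ steps, polynomial size | $(k!)^{0.8}2^{O(k)}$ | $2^{o(k\log\log k)}$ (ETH) |
| Ordering with conditional effects | $k!$ | $(k!)^{1-\varepsilon}$ (SETH) |

Table 1: Running times, omitting factors polynomial in the problem size

## 2. Background

A lower bound on the search tree of one planner says little about another, which may use better heuristics, detect duplicates, or learn from its failures. To cover all planners we use reductions from satisfiability.

ETH states that, for some $\eta>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\eta N})$. SETH states that for every $\eta>0$ there is an $r$ such that satisfiability of $r$-CNF formulas cannot be decided in time $O(2^{(1-\eta)N})$ (Impagliazzo & Paturi, 2001).

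We use two published facts about these hypotheses:

- For fixed $r$ and $\eta>0$, an $r$-CNF formula can be rewritten, in time $2^{\eta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\eta N}$ $r$-CNF formulas on the same variables, each with $O(N)$ clauses. This is the Sparsification Lemma of Impagliazzo, Paturi, and Zane (2001).
- Under ETH, 3-colorability of $N$-vertex graphs of maximum degree four cannot be decided in time $2^{o(N)}$ (see Cygan et al., 2017).

## 3. Terminology

We use the language of Minton et al. (1994). An operator has preconditions, added conditions, and deleted conditions, all of them nonnegated propositions. An operator requires whatever it deletes, and it does not add what it deletes. A problem $\Pi$, of size $|\Pi|$, consists of $m$ operators, an initial state, and goals. A *solution* is a sequence of operators, each applicable in turn, after which the goals hold. Operators may be repeated. Each occurrence is a *step*, at which we say that the operator *fires*.

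Two operators *conflict* if one adds a proposition that the other deletes. They *interact* if they conflict, or if one requires a proposition that the other adds or deletes. These relations define the *conflict graph* and the *interaction graph*.

Let $a(G)$ be the number of acyclic orientations of a graph $G$. A plan of UA is the partial order generated by an acyclic orientation of the interaction graph on its steps. Thus $a$ counts the ways of ordering a set of steps in the manner of UA, just as the factorial counts them for TO.

Logarithms are to base two. The *weight* of a vertex $v$ of degree $d_v$ is $\log(d_v+1)$, and $w(G)$ is the total weight. The following estimate is known (see Kahale & Schulman, 1996). Proofs of all our statements are in Appendix A.

**Counting Lemma:** If $G$ has $m$ vertices, then $e^{-m}2^{w(G)}\le a(G)\le 2^{w(G)}$.

A family of graphs $G_1,G_2,\ldots$ is *smooth* if $G_m$ has $m$ vertices, can be constructed in time polynomial in $m$, and satisfies
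$$\log a(G_{m+1})=O(m+\log a(G_m)).$$

## 4. A Planner That Orders Only Conflicts

Let $G$ be the conflict graph. The *record* of an operator sequence consists of the set $S$ of operators that occur in it, together with an acyclic orientation of the induced graph $G[S]$. Each edge points to the endpoint whose last occurrence is later. The record determines the state that the sequence reaches, so a planner can search over records, as in Figure 1.

> CO($\Pi$)
>
> 1. **Initialization:** Place the empty record in a queue.
> 2. **Record selection:** If the queue is empty, fail. Otherwise remove its first record. If the goals hold there, return the sequence that produced it.
> 3. **Extension:** For each applicable operator $v$, form a new record by including $v$ and directing all of its edges toward it.
> 4. **Duplicate check:** Append the records not seen before to the queue, and return to Step 2.

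Figure 1: The CO planning algorithm

**Upper Bound Theorem:** A problem with $m$ operators and conflict graph $G$ has at most $2^m a(G)$ reachable states. CO finds a shortest solution, or reports that none exists, in time $2^m a(G)\,\mathrm{poly}(|\Pi|)$.

CO remembers less than UA does, since it ignores the interactions that arise only from preconditions. Note also that ordinary breadth-first search over world states obeys the same bound. A total-order planner obtains this saving simply by detecting duplicate states.

## 5. A Matching Lower Bound

One might expect some conflict graphs to permit far better algorithms than CO, since a sparse or disconnected graph seems to offer little room for hard problems. This is not so.

**Lower Bound Theorem:** Let $G_1,G_2,\ldots$ be any smooth family. Consider deciding the solvability of problems whose conflict graph is some $G_m$.

1. Under ETH, there is a $\delta>0$ such that no algorithm does this in time $(2^m a(G_m))^{\delta}\,\mathrm{poly}(|\Pi|)$.
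2. Suppose that $\log a(G_m)/m\to\infty$. Under SETH, for every $\varepsilon>0$, no algorithm does this in time $a(G_m)^{1-\varepsilon}\,\mathrm{poly}(|\Pi|)$.

Both statements hold even for problems of size polynomial in $m$ that, when solvable, have solutions of length polynomial in $m$.

For example, take a smooth family in which each operator conflicts with exactly $d$ others, where $d$ tends to infinity, however slowly. Under SETH the cost of planning is $d^{(1\pm o(1))m}$, whichever operators these are.

The theorem follows from an unconditional result about individual graphs.

**Embedding Theorem:** For every $\varepsilon>0$ there are a constant $C$ and a polynomial-time algorithm with the following behavior. Its input consists of

- a graph $G$ with $m\ge C$ vertices and $w(G)\ge Cm$, and
- a CNF formula with at most $(1-\varepsilon)w(G)$ variables and at most $m^{1.1}$ clauses, each having between 1 and $m^{0.1}$ literals.

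Its output is a problem whose conflict graph is exactly $G$ and which is solvable if and only if the formula is satisfiable. If solvable, the problem has a solution of length polynomial in $m$.

There are two obstacles. First, the formula may have many more variables than there are operators. We therefore store the assignment in the *order* in which operators fire, and we force that order to repeat so that it can be read many times. Second, there are too few operators to give one to each clause. We therefore build a small programmable controller, using only conflicts that $G$ happens to contain.

### 5.1 Dividing the Graph

A *star* consists of a vertex, its *center*, and some of its neighbors, its *leaves*. A *bank* is a collection of disjoint stars, each with at least three leaves, that has at least $3m/\log m$ leaves in all. Let $h=\lceil\log m\rceil$.

**Layout Lemma:** For every integer $R$ and every $\varepsilon>0$ there is a constant $C$ with the following property. If $G$ has $m\ge C$ vertices and $w(G)\ge Cm$, we can find in polynomial time $R$ banks and sets of *markers*, *pacers*, and *data vertices*, all mutually disjoint, such that:

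1. Each marker has a *level*, which is an $h$-bit string, and is assigned to an adjacent pacer. Each pacer has at least one marker.
2. Each data vertex $v$ has a *length* $\ell_v\ge1$, and every $\ell_v$-bit string is a prefix of the level of some marker adjacent to $v$.
3. The lengths sum to at least $(1-\varepsilon)w(G)$.

The markers will fire in order of level. A data vertex will store $\ell_v$ bits by its position among them, and the pacers will let us verify that the markers have fired.

### 5.2 A Controller Made of Stars

Let $\beta=\lceil m^{1/5}\rceil$. A *digit* is an integer from $0$ to $\beta-1$, and a *number* consists of six digits. A *lookup* is an arbitrary function from seven digits to one digit.

A *controller* has a state consisting of a constant number of digits, and a given start state. In each *cycle* it guesses a constant number of digits. It then performs a fixed sequence of lookups, of constant length, on the state, the guesses, and earlier results. Designated results give an *address* (a number), a *signal* (a digit), and the next state.

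**Controller Lemma:** For every controller there is an $R$, depending only on how many digits and lookups it uses, for which the following holds when $m$ is large. The vertices of any $R$ disjoint banks can be turned, in polynomial time, into operators that conflict only along star edges. Each of these operators deletes some proposition, and:

1. Every applicable sequence performs a run of the controller, with the last cycle possibly unfinished. Every run is performed by some sequence with $O(m)$ steps per cycle.
2. Each signal value has its own operator, which fires in just those cycles that produce this signal.
3. Each cycle contains one *pause*, which follows the signal. For each number $z$ there is a set of propositions that hold together exactly in the pauses of cycles with address $z$.

### 5.3 Storing an Assignment in an Ordering

Name the vertices $1,\ldots,m$. Give each marker, pacer, and data vertex the preconditions in item 3 for its own name. It can then fire only when the controller *offers* it, by producing its name as the address. Address $0$ offers nothing.

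For each adjacent marker $u$ and data vertex $v$, introduce propositions $\langle u,v\rangle$ and $\langle v,u\rangle$, both initially true. Operator $u$ adds $\langle u,v\rangle$ and deletes $\langle v,u\rangle$, and $v$ does the opposite. The effect is precisely that $u$ and $v$ must fire alternately, with either going first. Do the same for each marker $u$ and its pacer $z$, except that only $\langle z,u\rangle$ is initially true.

We use three signals besides a null signal:

- The operator for *Fired* also requires $\langle u,z\rangle$ for every marker $u$ and its pacer $z$.
- The operator for *Ready* also requires $\langle z,u\rangle$ for every such pair.
- The operator for *Accept* adds the only goal, which is initially false.

Assign the variables of the formula to distinct pairs $(v,b)$, where $v$ is a data vertex and $1\le b\le\ell_v$. Suppose there are $J$ clauses. The controller runs rounds $0,1,\ldots,J$ and then signals *Accept*. At the start of round $i\ge1$ it guesses one literal of clause $i$. Each round passes through the stages
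$$\mathrm{Data}(0),\ \mathrm{Mark}(0),\ \ldots,\ \mathrm{Data}(2^h-1),\ \mathrm{Mark}(2^h-1),\ \mathrm{Fired},\ \mathrm{Pace},\ \mathrm{Ready}.$$
Stages Fired and Ready last one cycle, give the corresponding signal, and offer nothing. Each other stage lasts as many cycles as the controller chooses, with the following offers permitted.

- Mark($j$) may offer any marker of level $j$.
- Pace may offer any pacer.
- Data($j$) is an *opportunity* for $v$ if $j$, written with $h$ bits, is an $\ell_v$-bit string followed by zeros. It may offer any data vertex for which it is an opportunity, with one exception. If the round's literal concerns the variable $(v,b)$, and the $b$-th bit of $j$ from the left falsifies that literal, then $v$ is not offered.

Alternation forces each data vertex to use the same opportunity in every round after round 0. These opportunities spell out an assignment, and round $i$ can be completed only if the assignment satisfies the chosen literal.

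## 6. Ordering a Given Set of Steps

The preceding construction fires each operator many times. We now consider the *ordering problem*: given $k$ steps, an initial state, and goals, is some total order of all $k$ steps a solution? This is the question faced by a planner at the uncommitted end of the spectrum described by Minton et al. (1994). Total-order enumeration considers $k!$ plans. Enumeration in the manner of UA considers $a(H)$ plans, where $H$ is the interaction graph on the steps.

Let $\omega$ be the exponent of matrix multiplication.

**Fast Ordering Theorem:** For every $\gamma>\omega/3$, the ordering problem can be solved in time $a(H)^{\gamma}\,2^{O(k)}\,\mathrm{poly}(|\Pi|)$.

Since $\omega<2.372$ (Alman et al., 2025), we may take $\gamma=0.8$. The bound $\omega\le9/4$ in a recent preprint (OpenAI, 2026) would allow any $\gamma>3/4$. The reason for the saving is that a failed precondition can be blamed on two steps, one that deletes it and one that needs it. The steps in between matter only as a set.

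For $k\le m$, applying the theorem to every multiset of at most $k$ operators finds a solution of length at most $k$, if one exists, in time $m^k\,2^{O(k)}\,(k!)^{-0.2}\,\mathrm{poly}(|\Pi|)$. Thus a superexponential saving over the $m^k$ operator sequences is available even when all the operators interact.

The next result limits how far this can go.

**Slow Ordering Theorem:** Assume ETH. The ordering problem cannot be solved in time $2^{o(k\log k)}\,\mathrm{poly}(|\Pi|)$, even if $|\Pi|\le2^{k^{\delta}}$ for a fixed $\delta>0$. If $|\Pi|$ is restricted to be polynomial in $k$, it cannot be solved in time $2^{o(k\log\log k)}$.

The proof treats the set of steps executed so far as a memory that can only grow. A suitable code lets each two new steps write a fresh symbol of $\Omega(\log k)$ bits into this memory.

## 7. More Expressive Languages

The Upper Bound Theorem places no demands on the form of preconditions. It holds unchanged if they may be negated, or if operators may delete conditions that they do not require. The lower bounds carry over as well, so the classification in Section 5 also applies to these languages.

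Conditional effects are different. Minton et al. (1994) showed that the advantage of UA over TO can be preserved for them. The guaranteed saving of Section 6 cannot.

**Conditional Effects Theorem:** Assume SETH, and allow effects of the form "if $p$, then add $q$". For every $\varepsilon>0$, the ordering problem cannot be solved in time $(k!)^{1-\varepsilon}$, even for problems of size polynomial in $k$.

For this language, then, trying every total order is essentially optimal in the worst case.

## 8. Related Work

Bylander (1994) showed that propositional planning is PSPACE-complete. Bäckström and Jonsson (2017) give explicit upper bounds and matching conditional lower bounds that are single-exponential in the number of variables. Kronegger, Pfandler, and Pichler (2013) map its parameterized complexity, and Chen and Giménez (2010) classify tractability by families of causal graphs. We know of no earlier lower bound in terms of the conflict graph.

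The form of our main theorem follows Marx (2010), who proved under ETH that treewidth determines the cost of constraint satisfaction for every class of constraint graphs, up to a logarithmic factor in the exponent. For our measure the exponent is determined exactly in the superexponential case.

We regard the Upper Bound Theorem as an easy observation. It combines the familiar device of recording last occurrences (Gurevich & Harrington, 1982) with the identification of commuting sequences, as in partial-order verification (Godefroid, 1996). The alternation of neighbors in Section 5.3 is the edge-reversal scheduling of Chandy and Misra (1984) and Barbosa and Gafni (1989), used here as a memory.

The hardness of reasoning about the linearizations of a plan was studied by Chapman (1987), Dean and Boddy (1988), and Nebel and Bäckström (1994). Such NP-hardness results do not distinguish a cost of $2^{O(k)}$ from one of $k!$. Lower bounds of the form $2^{\Omega(k\log k)}$ were developed for other problems by Lokshtanov, Marx, and Saurabh (2018) and Cygan et al. (2017). Kim and Gonçalves (2013) proved one for maximizing the number of satisfied ordering constraints of arity four.

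Section 6 borrows two further ideas. The reduction to triangle finding follows Nešetřil and Poljak (1985) and Williams (2005). The code in the lower bound is a write-once-memory code in the sense of Rivest and Shamir (1982).

## 9. Conclusions

Counting the partial orders that resolve the conflicts among operators gives more than the cost of one planner. For every smooth family of conflict graphs in which this count is superexponential, SETH implies that it is the worst-case cost of planning itself. In that setting, no commitment strategy or heuristic lowers the exponent, and state-space search with duplicate detection already attains it.

These are worst-case results. Our hard problems are artificial and have long precondition lists, so they do not predict behavior on common benchmarks. Two gaps also remain. When $a(G)=2^{O(m)}$, we determine the exponent only up to a constant. For the ordering problem on inputs of polynomial size, we do not know where the truth lies between $2^{\Omega(k\log\log k)}$ and $2^{O(k\log k)}$.

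## Appendix A. Proofs

### A.1 Counting and the Upper Bound

**Proof of the Counting Lemma:** An acyclic orientation can be recovered from its in-degrees by repeatedly removing a source. This gives the upper bound.

For the lower bound, add the vertices one at a time, and suppose that $v$ has $r_v$ earlier neighbors. Any acyclic orientation of the earlier vertices has at least $r_v+1$ extensions, obtained by inserting $v$ into one of its linearizations. Hence $a(G)\ge\prod_v(r_v+1)$. If the order of addition is random, $r_v$ is uniform on $\{0,\ldots,d_v\}$. The expectation of $\log(r_v+1)$ is then $\log((d_v+1)!)/(d_v+1)\ge\log((d_v+1)/e)$, and some order attains the expected sum. *Q.E.D.*

**Proof of the Upper Bound Theorem:** Consider an applicable sequence with operator set $S$, and a proposition $p$. If no member of $S$ deletes $p$, then $p$ ends up true exactly when it is initially true or some member of $S$ adds it. Otherwise, $p$ ends up true exactly when some adder in $S$ has its last occurrence after those of all the deleters in $S$. Every adder is adjacent to every deleter, so the record decides this.

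Each acyclic orientation of $G[S]$ extends to $G$, so there are at most $2^m a(G)$ records. Step 3 correctly updates the record, and CO is a breadth-first search that expands each record once. *Q.E.D.*

### A.2 Proof of the Layout Lemma

We may take $\varepsilon<1$ to be rational. Write $w=w(G)$, and fix a power of two $K$ with $3(R+1)/K\le\varepsilon/3$. Constants in $O(\cdot)$ depend only on $K$ and $\varepsilon$, and $C$ is chosen last. We often use the inequality $\log(x+1)\le x$ for integers $x\ge0$.

*Classes.* Assign the vertices to $K$ classes, uniformly and pairwise independently. Call $v$ *typical* if it has at least $d_v/(2K)$ neighbors in every class. By Chebyshev's inequality, a non-isolated vertex is atypical with probability at most $4K^2/d_v$. By Markov's inequality, with probability at least $3/4$,

(a) the degrees of the atypical vertices sum to at most $16K^2m$.

The weight of a class has mean $w/K$ and variance at most $(w\log m)/K$. So with probability at least $1-4K^2(\log m)/w\ge3/4$,

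(b) every class has weight between $w/(2K)$ and $3w/(2K)$.

Pairwise independence needs a sample space of only polynomial size. We search it for an assignment that satisfies (a) and (b).

*Banks.* For $1\le i\le R$, let $X$ and $Y$ be classes $2i-1$ and $2i$. Go through the vertices of $X$. Whenever one has at least three unclaimed neighbors in $Y$, let it claim them all as the leaves of a star.

At the end, each vertex of $X$ has at most two unclaimed neighbors in $Y$. The typical unclaimed vertices of $Y$ therefore have total degree at most $4Km$. With (a), the unclaimed vertices have total weight $O(m)$. By (b), the claimed vertices have weight at least $w/(2K)-O(m)\ge3m$. No vertex weighs more than $\log m$, so the stars form a bank.

*Markers and pacers.* The markers are the typical non-isolated vertices of class $2R+2$. Each has a neighbor in class $2R+1$, and we assign it to one such neighbor. The neighbors so used are the pacers.

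Call the typical vertices of the classes above $2R+2$ *candidates*. By (a) and (b), their weight is at least $(1-\varepsilon/3)w-O(m)$. Let candidate $v$ have $r_v$ marker neighbors and $x_v$ atypical neighbors. Then $r_v+x_v\ge d_v/(2K)$, so
$$(r_v+1)(x_v+1)\ge (d_v+1)/(2K).$$
Since $\sum_v x_v=O(m)$ by (a), summing over the candidates gives
$$\sum_v\log(r_v+1)\ge(1-\varepsilon/3)w-O(m).$$

*Levels.* Discard the candidates with $r_v$ below a large constant $r_0=r_0(\varepsilon)$, which costs $O(m)$ in this sum. For the others put $\ell_v=\lfloor(1-\varepsilon/6)\log r_v\rfloor\ge1$.

Choose the levels uniformly and independently. Let $f_v$ count the $\ell_v$-bit strings that are not a prefix of the level of any marker adjacent to $v$. Then
$$E[f_v]\le r_v\exp(-r_v^{\varepsilon/6})\le\varepsilon/6.$$
So $Z=\sum_v\ell_v(1-f_v)$ satisfies
$$E[Z]\ge(1-\varepsilon/6)^2(1-\varepsilon/3)\,w-O(m)\ge(1-\varepsilon)w.$$
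Conditional expectations of $Z$ are computable in polynomial time, so we can fix the levels one at a time without decreasing the expectation. The data vertices are the remaining candidates with $f_v=0$. Their lengths sum to at least $Z$. *Q.E.D.*

### A.3 Proof of the Controller Lemma

*Reduction to registers.* We describe a cycle as the writing of a fixed list of *registers*, in order. The list begins with one register for each digit of the current state, followed by one for each guessed digit.

Each lookup contributes three registers. The first holds arguments 1 to 4. The second holds arguments 5 to 7 and the result. The third holds the result alone. That the lookup is correct is then a conjunction of constraints between pairs of registers.

By adding lookups that copy digits, we arrange that the registers for the address, the signal, and the next state are written in that order, after all other results. The list ends with a *spacer*, which has one value and no constraints.

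Each constraint is checked when the later of its two registers is written. In addition, each current-state register must equal the corresponding next-state register from the previous cycle. There are a constant number $R$ of registers, each with at most $\beta^4$ values. We give each register a bank.

*Stars.* At any time a star $S$ is either empty or holds one of its leaves. We use the propositions $\mathit{empty}(S)$, $\mathit{full}(S)$, and $\mathit{not}(y)$ for each leaf $y$.

- Leaf $y$ deletes $\mathit{empty}(S)$ and $\mathit{not}(y)$, and adds $\mathit{full}(S)$.
- The center deletes $\mathit{full}(S)$, and adds $\mathit{empty}(S)$ and every $\mathit{not}(y)$.

These are the only effects, so all conflicts are star edges. For any set $Y$ of leaves, "$S$ holds a member of $Y$" is the conjunction of $\mathit{full}(S)$ and the propositions $\mathit{not}(y)$ for $y\notin Y$. It can therefore be used as a precondition.

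*Sequencing.* Arrange all the stars in a ring $S_1,\ldots,S_s$, bank by bank in register order. Indices are cyclic, and $s\ge3$.

- The center of $S_{i+1}$ requires $S_i$ to be empty and all other stars to be full.
- The leaves of $S_i$ require $S_i$ and $S_{i+1}$ to be empty and all other stars to be full.

Initially only $S_1$ is empty. If only $S_i$ is empty, the only operator that can fire is the center of $S_{i+1}$. After it fires, only a leaf of $S_i$ can fire, and this leaves $S_{i+1}$ as the only empty star. Thus the stars are rewritten in ring order, and one trip around the ring is a cycle.

*Values.* In each star designate two leaves as *before* and *after*, and call the others *real*. A bank has at least $m/\log m\ge\beta^4$ real leaves, so each value of its register can be given its own real leaf.

Disable the surplus real leaves, the *after* leaf of the bank's first star, and the *before* leaf of its last star, by giving them a precondition that is never true. In every star other than the bank's first, the real leaves and *before* require the preceding star to hold *before*. The leaf *after* requires that it does not.

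Consequently a bank is written as a sequence of *before* leaves, exactly one real leaf, and a sequence of *after* leaves. Each value can be written in this way. Once the bank is complete, "its value lies in $V$" is the conjunction of $\mathit{not}(y)$ over the real leaves $y$ whose values are outside $V$.

*Constraints.* Give each real leaf the preconditions stating that the registers against which it is checked hold compatible values. While a register other than the spacer is being written, the empty stars lie in that register or the next one. So all earlier registers are intact.

Likewise, the next-state registers are intact while the current-state registers are written, because the address registers lie between the two groups. Initially the next-state registers hold the start state. The other full stars hold arbitrary leaves, which are overwritten before their values are read.

This proves item 1. The real leaves of the signal register are the operators in item 2. The pause is the time at which the first star of the spacer is the only empty star. All other registers then hold their values for the current cycle, so the condition in item 3 is a conjunction of our propositions. *Q.E.D.*

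### A.4 Proof of the Embedding Theorem

*The schedule is a controller.* Its state holds the round (a number), the stage (a number), and the position of the chosen literal in its clause (a digit). These fit when $m$ is large, since $\beta^6\ge m^{1.2}$.

In each cycle the controller guesses a name, whether to advance, and a literal position for use when a round begins. An invalid position is read as the first one. The address is the guessed name if the offer is permitted, and $0$ otherwise.

Any function of one number and one digit costs one lookup per output digit. In this way we obtain:

- from the name, its role, its length, and, for a marker, its stage;
- from the round and the literal position, the name of $v$ and a digit encoding $b$ and the literal's sign;
- from the stage and a length, whether the stage is an opportunity;
- from the stage and the digit encoding $b$ and the sign, whether the literal is falsified.

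Two numbers are compared digit by digit. Updating the counters and choosing the signal also take a constant number of lookups. Hence $R$ is an absolute constant, and we apply the Layout Lemma with this $R$. Vertices that receive no role are disabled: each deletes a private proposition that is never true.

*A solution yields a satisfying assignment.* In a solution, *Accept* fires, so rounds $0,\ldots,J$ have been completed. We may assume $J\ge1$.

Initially, and at each *Ready* signal, every marker has fired as often as its pacer. At each *Fired* signal it has fired once more than its pacer. Pacers are offered only between *Fired* and *Ready*, and markers only in their own stages. So every marker fires exactly once per round, in the stage given by its level.

Fix a data vertex $v$ and let $L=2^{\ell_v}$. Number its opportunities consecutively across rounds, from $0$ to $(J+1)L-1$. Let *gap* $n$ be the time from the end of opportunity $n$ to the next opportunity, or to *Accept* for the last one.

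For each $x<L$, choose a marker $u_x$ adjacent to $v$ whose level has prefix $x$. Then $u_x$ fires exactly once in each gap congruent to $x$ modulo $L$, and at no other time before *Accept*. Alternation now gives three facts.

1. Every $u_x$ fires between any two firings of $v$. So any two firings of $v$ are at least $L$ opportunities apart.
2. Marker $u_0$ fires in gaps $0$ and $L$. So $v$ fires at some opportunity $n_0$ with $1\le n_0\le L$.
3. Suppose $v$ fires at opportunity $n$ and $n+L<(J+1)L$. The same chosen marker fires in gaps $n$ and $n+L$, so $v$ fires at one of the opportunities $n+1,\ldots,n+L$. By the first fact, it fires at $n+L$.

Put $x_v=n_0\bmod L$. In each of the rounds $1,\ldots,J$, vertex $v$ fires at the opportunity whose prefix is $x_v$, and so it is offered there. Give the variable $(v,b)$ the $b$-th bit of $x_v$ as its value. By the exception in the Data stages, the literal chosen in each round is true. The formula is therefore satisfied.

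*A satisfying assignment yields a solution.* Define the strings $x_v$ from the assignment, setting unused bits to zero, and choose a true literal in each clause. In every round, fire each data vertex at the opportunity with prefix $x_v$, each marker in its stage, and each pacer in stage Pace.

All these offers are permitted. Each pair that must alternate fires in the same order in every round, with each marker ahead of its pacer. The preconditions of the signals hold. The solution has $O((J+1)m^2)$ steps.

*Making the conflict graph equal to $G$.* So far every conflict is an edge of $G$, and every operator deletes some proposition. Let $uv$ be an edge that is not yet a conflict, and let $p$ be one of the original propositions that $v$ deletes.

Introduce a proposition $q$ that is initially true, is deleted only by $v$, and is added by $u$ and by every adder of $p$. In every reachable state, $q$ is true whenever $p$ is, so the solutions are unchanged. The only new conflict is $uv$. Repeat this for each missing edge. *Q.E.D.*

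### A.5 Proof of the Lower Bound Theorem

*Part 1.* A formula with at most $m/2$ variables can be embedded in any graph with $m$ vertices, as follows. Use one operator for each literal. It deletes a proposition belonging to its variable, which is initially true and is never added. It adds a goal for each clause that contains the literal. Disable the remaining operators. There are no conflicts, and we supply the edges of the graph as at the end of Section A.4.

Take $C\ge2$ from the Embedding Theorem with $\varepsilon=1/2$. Let $n_m=\lfloor w(G_m)/2\rfloor$ when that theorem applies to $G_m$, and $n_m=\lfloor m/2\rfloor$ otherwise. By the Counting Lemma, $n_m=\Theta(m+\log a(G_m))$.

Given a 3-CNF formula with $N$ variables and $O(N)$ clauses, take the least $m$ with $n_m\ge N$. Then $m=O(N)$ and $N\le m\log m$, so for large $N$ the formula can be embedded in $G_m$. Smoothness gives $m+\log a(G_m)=O(N)$. The supposed algorithm thus decides the formula in time $2^{O(\delta N)}\mathrm{poly}(N)$, where the constant in the exponent depends only on the family. For small $\delta$, this and the Sparsification Lemma contradict ETH.

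*Part 2.* Suppose that the algorithm exists for some rational $\varepsilon<1$. Put $n_m=\lfloor(1-\varepsilon/2)w(G_m)\rfloor$. By the hypotheses and the Counting Lemma, $n_m/m\to\infty$, and $n_{m+1}\le\kappa n_m$ for some constant $\kappa$ and all large $m$.

Given an $r$-CNF formula with $N$ variables and $O(N)$ clauses, take the largest $m\le N$ with $n_m\le N$. For large $N$ we have $n_m>N/\kappa$ and $N\le\kappa m\log m$.

Try every assignment to $N-n_m$ of the variables, discarding those that falsify a clause. Embed each remaining formula in $G_m$, using the Embedding Theorem with $\varepsilon/2$. Since $a(G_m)\le2^{w(G_m)}$, the total time is at most
$$2^{N-n_m}\,2^{(1-\varepsilon)w(G_m)}\,\mathrm{poly}(N)\le 2^{N-\varepsilon n_m/2}\,\mathrm{poly}(N)\le2^{(1-\varepsilon/(2\kappa))N}\,\mathrm{poly}(N).$$
The constant $\kappa$ does not depend on $r$. Sparsification with $\eta=\varepsilon/(4\kappa)$ now contradicts SETH.

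In both parts, the problems constructed have the stated size and solution length. *Q.E.D.*

### A.6 Proof of the Fast Ordering Theorem

Add an initial step that deletes the initially false propositions, and a final step that requires the goals. A *violation* is a pair of steps $x,y$ such that $x$ precedes $y$, and $x$ deletes a precondition of $y$ that no step between them adds. A total order is a solution exactly when it has no violation.

Every vertex of $H$ has weight at most $\log k$. So any total order of the $k$ steps can be cut into three consecutive parts, each of weight at most $w(H)/3+\log k$. We try all such ordered partitions $(S_1,S_2,S_3)$ of the steps, of which there are at most $3^k$.

For each part, list one linearization of each acyclic orientation of $H[S_i]$. This is enough, because two linearizations of one orientation differ by exchanges of adjacent non-interacting steps, and such exchanges preserve solutions. By the Counting Lemma each list has length at most $n=k\,2^{w(H)/3}$. It can be generated in polynomial time per entry by orienting one edge at a time, since every acyclic partial orientation can be completed.

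Call listed orders of two different parts *compatible* if there is no violation both of whose steps lie in these two parts or are the initial or final step. The remaining part lies either wholly between two such steps or wholly outside them. So compatibility does not depend on how that part is ordered.

Every violation involves at most two parts. Hence three orders form a solution exactly when they are pairwise compatible. We compute the three compatibility matrices and detect a triangle by one Boolean matrix product, in total time $n^{3\gamma}\mathrm{poly}(|\Pi|)$. Finally, $2^{w(H)}\le e^k a(H)$.

For the consequence stated in Section 6, there are at most $(2m)^j/j!$ multisets of size $j\le m$, and $(2m)^j/(j!)^{0.2}$ increases with $j$ in this range. *Q.E.D.*

### A.7 Proof of the Slow Ordering Theorem

For distinct steps $x,y$ and a set $A$ of other steps, let $\mathrm{Between}(x,y,A)$ be a new proposition that is initially true. It is deleted only by $x$, required by $y$, and added by the members of $A$. It imposes just one constraint: if $x$ precedes $y$, some member of $A$ lies between them. With $A$ empty, it forces $y$ to precede $x$.

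*Blocks.* Let $q=3^s$ with $s\ge1$, and let $T=\lceil(q-1)/4\rceil$. A *block* consists of $q$ *tokens*, identified with the residues modulo $q$, and *posts* $\mu_0,\ldots,\mu_{T+1}$. All of these are steps. We force the posts into this order, and we force the tokens to lie between $\mu_0$ and $\mu_{T+1}$.

For $1\le i\le T$, let $U_i$ be the set of tokens that precede $\mu_i$. We impose

- $\mathrm{Between}(\mu_0,\mu_i,A)$ for every set $A$ of $q-2i+1$ tokens, and
- $\mathrm{Between}(\mu_i,\mu_{T+1},A)$ for every set $A$ of $2i+1$ tokens.

The first group says that $|U_i|\ge2i$, and the second that $|U_i|\le2i$. The *symbol* at $\mu_i$ is the sum of $U_i$ modulo $q$.

Every sequence of $T$ symbols can be realized. Indeed, since $q$ is odd, each residue is the sum of $(q-1)/2$ disjoint pairs of distinct tokens. Only $2(i-1)<(q-1)/2$ tokens have been used before we choose the pair that completes $U_i$. So some pair with the required sum is still available.

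*Constraints between blocks.* Force the blocks into a fixed sequence. Let $\mu_i$ be a post of one block, and let $\mu'_j$ be a post of a later block, with prefix set $U'_j$. Let $U$ and $U'$ be sets of $2i$ and $2j$ tokens of the respective blocks. Let $A$ consist of $U$ and the tokens of the later block that are outside $U'$.

Then $\mathrm{Between}(\mu_i,\mu'_j,A)$ is violated exactly when $U\subseteq U_i$ and $U'_j\subseteq U'$. Given the cardinalities, this means that $U_i=U$ and $U'_j=U'$. Consequently any constraint on the symbols at two posts of different blocks can be imposed with at most $4^q$ propositions.

*The reduction.* Take an $N$-vertex graph of maximum degree four, and partition it greedily into five independent sets. Divide each of these into groups of $s$ vertices, and divide its groups among blocks, $T$ groups to a block. The last group and the last block of each set may be incomplete.

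Give each group one of the posts $\mu_1,\ldots,\mu_T$ of its block. The symbol there, read as $s$ ternary digits, colors the group. The ends of any edge lie in different blocks, so we can require them to have different colors. The steps can now be ordered exactly when the graph is 3-colorable.

For $q\le\sqrt N$, the number of steps is $k=\Theta(N/s)$. The size and the construction time are at most $4^q\,\mathrm{poly}(N)$.

For the first claim we may assume $\delta\le1$. Let $q$ be the largest power of three that is at most $N^{\delta/2}$. Then $k\log k=O(N)$, and the size is both $2^{o(N)}$ and, for large $N$, at most $2^{k^{\delta}}$.

For the second claim, let $q$ be the largest power of three that is at most $\log N$. Then $k\log\log k=O(N)$, and the size is polynomial in $k$.

In either case the supposed algorithm would decide 3-colorability in time $2^{o(N)}$, contradicting ETH. *Q.E.D.*

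### A.8 Proof of the Conditional Effects Theorem

Take an $r$-CNF formula with $N$ variables, for fixed $r$, and let $g=\lfloor\log N-2\log\log N\rfloor$. Use propositions $t_0,\ldots,t_{2^g-1}$, of which only $t_0$ is initially true. For $1\le j<2^g$, include a step that deletes $t_{j-1}$ and adds $t_j$. Exactly one $t_j$ is true at any time.

Divide the variables into $\lceil N/g\rceil$ groups of at most $g$, and give each group a step with no preconditions. There is one goal for each clause. Whenever assigning the bits of $j$ to a group satisfies a clause, the group's step has the effect "if $t_j$, then add this clause's goal".

The positions of these steps select an arbitrary assignment, so the steps can be ordered exactly when the formula is satisfiable. The size is polynomial in $k=(1+o(1))N/\log N$, and $\log k!=(1+o(1))N$. Time $(k!)^{1-\varepsilon}$ would therefore contradict SETH. *Q.E.D.*
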